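# Volume growth of approximate efficient sets in semi-infinite multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the set of $\epsilon$-efficient solutions of a semi-infinite multiobjective fractional problem grows with the tolerance. The feasible set in $\mathbb R^n$ is assumed bounded and all tolerances positive. Under a balance condition on the objectives, satisfied by polynomial data, we prove that multiplying $\epsilon$ by $b\ge1$ multiplies the volume of this generally nonconvex set by at most $b^\gamma$. The exponent $\gamma$ is linear in $n$, which is optimal. Otherwise it depends only on the balance constant and the variation of the denominators, and not on the number of objectives or constraints. For arbitrary convex–concave data we prove a weaker estimate that depends on the number of objectives. A Besicovitch-type example shows that no uniform estimate of this kind survives when both restrictions are removed. As a consequence, we bound, without any qualification condition, the proportion of approximate efficient solutions that multiplier conditions fail to certify with a given margin.

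**Keywords:** fractional semi-infinite multiobjective optimization; approximate efficient solution; approximate optimality conditions; volume comparison; Besicovitch set

## 1. Introduction

In semi-infinite multiobjective fractional programming, several ratios are minimized simultaneously subject to a possibly infinite family of inequalities. Numerical methods return inexact answers, so one works with the $\epsilon$-efficient solutions of Kutateladze (1979) and Loridan (1984). Multiplier conditions for these solutions were given by Gutiérrez, Jiménez and Novo (2006) for convex problems, and by Kim, Kim and Lee (2011) for fractional ones.

Moustaid and Dali (2024) treated the semi-infinite fractional case. Their necessary conditions require a closedness qualification and end with an equality. Their sufficient conditions replace this equality by a strict inequality, which in finite precision has to hold with a margin. This raises the question of how much of the $\epsilon$-efficient set such conditions actually recognize. As we show, the question amounts to asking how fast the set shrinks when the tolerance is reduced.

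For one convex objective the answer is classical. A homothety towards a minimizer shows that reducing the tolerance by the factor $1-\delta$ removes at most a proportion $n\delta$ of the volume. For several objectives, the $\epsilon$-efficient set is a union of infinitely many convex sets with different centres, and the contracted sets may overlap. Kneser (1951) and Stachó (1976) handled this difficulty for distance neighbourhoods of a set, where segments to nearest points do not cross. Segments to dominating points can cross. The inequalities of Carbery and Wright (2001) concern sublevel sets of a single polynomial and do not cover such unions.

Related work in optimization deals with metric stability and error bounds (Attouch and Wets, 1993; Tanabe, Fukuda and Yamashita, 2024; Han, 2026), with the topology of efficient sets (Hamada et al., 2020), and with approximation in the objective space (Ararat, Ulus and Umer, 2024). We know of no earlier volume comparison theorem for approximate efficient sets.

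In this paper we prove one. Let the feasible set be bounded, let all $\epsilon_i$ be positive, and let each denominator vary on the feasible set by a factor of at most $\kappa$. Write $E(\epsilon)$ for the $\epsilon$-efficient set. For convex polynomial numerators and concave polynomial denominators of degree at most $d$, our main theorem gives

$$\operatorname{vol}E(b\epsilon)\le b^{\gamma}\operatorname{vol}E(\epsilon)\quad(b\ge1),\qquad \gamma=48\,n\,d^2\kappa^3\ln(4\kappa).$$

The number of objectives, the convex constraints and the size of $\epsilon$ are arbitrary. The proof contracts pairs, each consisting of a point and a point that dominates it. This contraction is a single invertible linear map, so no overlaps arise.

The paper is arranged as follows. Section 2 recalls three classical results. Section 3 contains the volume estimates, examples showing the role of their hypotheses, and the consequences for optimality conditions. Section 4 applies them to cone-constrained problems with inexact data.

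## 2. Preliminaries

We write $a_+=\max\{a,0\}$. The cone of nonnegative families $(\lambda_t)_{t\in T}$ with finite support is denoted by $\mathbb R^{(T)}_+$. For a convex function $p:\mathbb R^n\to\mathbb R$, a closed convex set $C\ni\bar x$ and $\sigma\ge0$, put

$$\partial_\sigma p(\bar x)=\{x^*:\ p(x)\ge p(\bar x)+\langle x^*,x-\bar x\rangle-\sigma\ \ \forall x\in\mathbb R^n\},$$

$$N_\sigma(C,\bar x)=\{x^*:\ \langle x^*,x-\bar x\rangle\le\sigma\ \ \forall x\in C\}.$$

Note that $\partial_\sigma(cp)=c\,\partial_{\sigma/c}\,p$ for $c>0$. In the next two theorems, $p_1,\dots,p_k:\mathbb R^n\to\mathbb R$ are convex.

**Theorem 2.1** (Rockafellar, 1970, Theorem 21.1) *If no $x\in C$ satisfies $p_j(x)<0$ for all $j$, then there are $\mu_j\ge0$, not all zero, such that $\sum_j\mu_jp_j\ge0$ on $C$.*

**Theorem 2.2** (sum rule; Hiriart-Urruty and Lemaréchal, 1993, Chapter XI) *If $\sum_jp_j\ge\sum_jp_j(\bar x)-\sigma$ on $C$, then there are $\sigma_j,\eta\ge0$ with $\sum_j\sigma_j+\eta=\sigma$ and $0\in\sum_j\partial_{\sigma_j}p_j(\bar x)+N_\eta(C,\bar x)$.*

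**Theorem 2.3** (Markov's inequality; Borwein and Erdélyi, 1995, Chapter 5) *A real polynomial $P$ of degree at most $d$ satisfies $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$.*

## 3. Volume estimates and approximate optimality conditions

Consider the problem

$$(P)\qquad\inf_{x\in\mathcal F}\ \big(r_1(x),\dots,r_m(x)\big),\qquad r_i=\frac{f_i}{g_i},$$

where $\mathcal F=\{x\in C:\ h_t(x)\le0,\ t\in T\}$. The functions $f_i,-g_i,h_t:\mathbb R^n\to\mathbb R$ are convex, $C$ is closed and convex, and $T$ is arbitrary. On $\mathcal F$ we require $f_i\ge0$ and $g_i>0$.

*Throughout, $\mathcal F$ is bounded and has more than one point, and $\epsilon_i>0$ for every $i$.* Put

$$\kappa=\max_i\frac{\max_{\mathcal F}g_i}{\min_{\mathcal F}g_i}.$$

Volume means Lebesgue measure on the affine hull of $\mathcal F$. All our constants increase with $n$, so in proofs about volumes we may suppose that $\dim\mathcal F=n$.

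**Definition 3.1** *A point $\bar x\in\mathcal F$ is $\epsilon$-efficient if no $y\in\mathcal F$ satisfies $r_i(y)\le r_i(\bar x)-\epsilon_i$ for all $i$, with strict inequality for some $i$. The set of these points is denoted by $E(\epsilon)$.*

For $x,y\in\mathcal F$ and $a\ge0$, define

$$\tau(x,y)=\min_i\frac{r_i(x)-r_i(y)}{\epsilon_i},\qquad u(x)=\max_{y\in\mathcal F}\tau(x,y),\qquad V(a)=\operatorname{vol}\{x\in\mathcal F:u(x)\le a\},$$

and let $\mathcal F_x=\{y\in\mathcal F:\tau(x,y)\ge0\}$. The function $u$ is a standard merit function (see Tanabe, Fukuda and Yamashita, 2024). It is continuous and nonnegative, and it vanishes at a minimizer of $r_1$. Hence $V(a)>0$ for $a>0$. The definitions give

$$\{u<a\}\subset E(a\epsilon)\subset\{u\le a\}\qquad(a>0),\tag{1}$$

$$\tau(x,z)\ge\tau(x,y)+\tau(y,z),\qquad u(x)\ge\tau(x,y)+u(y).\tag{2}$$

**Lemma 3.1** *Let $y=\sum_j\mu_jy_j$ be a convex combination of feasible points, and let $c\ge0$. Then*

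$$c-r_i(y)\ge\frac1\kappa\sum_j\mu_j\big(c-r_i(y_j)\big)_+-\kappa\sum_j\mu_j\big(r_i(y_j)-c\big)_+.\tag{3}$$

*In particular, if $y\in\mathcal F_x$, $s\in[0,1]$ and $x'=x+s(y-x)$, then*

$$\tau(x,x')\ge\frac s\kappa\tau(x,y),\qquad u(x')\le u(x)-\frac s\kappa\tau(x,y).\tag{4}$$

**Proof** Since $f_i-cg_i$ is convex,

$$g_i(y)\big(c-r_i(y)\big)\ge\sum_j\mu_jg_i(y_j)\big(c-r_i(y_j)\big).$$

Dividing by $g_i(y)$ gives (3). Taking $c=r_i(x)$ gives the first inequality in (4), and the second follows from (2). ■

We now relate $u$ to multipliers. Let $\bar x\in\mathcal F$ and $\nu_i=r_i(\bar x)-\epsilon_i$. If some $\nu_i$ is negative, then $\bar x$ is trivially $\epsilon$-efficient. Multipliers are therefore considered only when $\nu\ge0$.

**Definition 3.2** *Let $\nu\ge0$ and $\delta\in[0,1)$. The point $\bar x$ is certified with margin $\delta$ if there are $\rho_i,\alpha_i,\beta_i,\theta,\eta\ge0$ and $\lambda\in\mathbb R_+^{(T)}$ such that $\sum_i\rho_i=1$ and*

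$$0\in\sum_i\rho_i\partial_{\alpha_i}f_i(\bar x)+\sum_i\rho_i\nu_i\partial_{\beta_i}(-g_i)(\bar x)+\partial_\theta\Big(\sum_t\lambda_th_t\Big)(\bar x)+N_\eta(C,\bar x),\tag{5}$$

$$\sum_i\rho_i(\alpha_i+\nu_i\beta_i)+\theta+\eta-\sum_t\lambda_th_t(\bar x)\le(1-\delta)\sum_i\rho_i\epsilon_ig_i(\bar x).\tag{6}$$

Since $\eta$ may be increased, margin $0$ is equivalent to the necessary conditions of Moustaid and Dali (2024, Theorem 3.1). Having some positive margin is equivalent to their sufficient conditions.

The next proposition adapts the classical fact that bounded convex programs have no duality gap (Duffin, 1978).

**Proposition 3.1** *Let $\bar x\in\mathcal F$, $\nu\ge0$ and $\delta\in[0,1)$.*

*i) If $\bar x$ is certified with margin $\delta$, then $u(\bar x)\le1-\delta/\kappa$.*

*ii) If $u(\bar x)<1-\kappa\delta$, then $\bar x$ is certified with margin $\delta$.*

**Proof** Put $\varphi_i=f_i-\nu_ig_i-\delta\epsilon_ig_i(\bar x)$. For $y\in\mathcal F$ we have

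$$\frac{\varphi_i(y)}{\epsilon_ig_i(y)}=1-\frac{r_i(\bar x)-r_i(y)}{\epsilon_i}-\delta\,\frac{g_i(\bar x)}{g_i(y)}.\tag{7}$$

*i)* Add the subgradient inequalities represented by (5) and use (6). This gives $\sum_i\rho_i\varphi_i\ge0$ on $\mathcal F$. Thus each $y\in\mathcal F$ has $\varphi_i(y)\ge0$ for some $i$, and (7) yields $\tau(\bar x,y)\le1-\delta/\kappa$.

*ii)* By (7), $\max_i\varphi_i>0$ on $\mathcal F$. Let $\mathbb B$ be a closed ball containing $\mathcal F$ in its interior. The compact set

$$C\cap\Big(\operatorname{bd}\mathbb B\ \cup\ \{x\in\mathbb B:\max_i\varphi_i(x)\le0\}\Big)$$

misses $\mathcal F$, so it is covered by the open sets $\{h_t>c\}$ with $t\in T$ and $c>0$. It therefore misses $\mathcal F'=\{x\in C:h_t(x)\le c,\ t\in T_0\}$ for some finite $T_0$ and some $c>0$. By convexity $\mathcal F'\subset\mathbb B$, and hence $\max_i\varphi_i>0$ on $\mathcal F'$.

Theorem 2.1 gives nonnegative $\rho_i,\lambda_t$, not all zero, with

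$$\sum_i\rho_i\varphi_i+\sum_{t\in T_0}\lambda_t(h_t-c)\ge0\quad\text{on }C.$$

Evaluation at $\bar x$ shows that $\rho\ne0$, so we normalize $\sum_i\rho_i=1$. The function $\sum_i\rho_i\varphi_i+\sum_t\lambda_th_t$ is nonnegative on $C$, and its value at $\bar x$ is

$$\sigma=(1-\delta)\sum_i\rho_i\epsilon_ig_i(\bar x)+\sum_t\lambda_th_t(\bar x).$$

Theorem 2.2 with this $\sigma$ gives (5) and (6). ■

It remains to measure the set on which $u$ is close to $1$. Our main theorem uses the following condition.

**Definition 3.3** *For a function $p$ that is convex on $\mathcal F$, put*

$$J_p(x,y;s)=(1-s)p(x)+sp(y)-p\big((1-s)x+sy\big).$$

*Given $B\ge2$, we call $p$ $B$-balanced if*

$$J_p(x,y;s)\le Bs\,J_p(x,y;\tfrac12)\qquad\text{for all }x,y\in\mathcal F,\ s\in[0,1].$$

Nonnegative combinations of $B$-balanced functions are $B$-balanced. Related bounds on the asymmetry of a convex function appear in Kovalev and Maldonado (2005) and in Bauschke, Bolte and Teboulle (2017).

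**Example 3.1** *Affine functions are $2$-balanced, and convex quadratic functions are $4$-balanced, whatever their coefficients.*

*A polynomial of degree at most $d$, $d\ge1$, that is convex on $\mathcal F$ is $2d^2$-balanced. Indeed, $J(s)=J_p(x,y;s)$ is concave and vanishes at $0$ and $1$, so $0\le J\le2J(\frac12)$. Theorem 2.3, applied to $J-J(\frac12)$, gives $|J'|\le2d^2J(\frac12)$.*

*If $0\prec\mu I\preceq\nabla^2p\preceq LI$ on $\mathcal F$, then $p$ is $4L/\mu$-balanced, because $J(s)\le\frac L2s\|x-y\|^2$ and $J(\frac12)\ge\frac\mu8\|x-y\|^2$.*

The next lemma says that domination is almost preserved when two points move towards each other at suitable speeds.

**Lemma 3.2** *Let all $f_i$ and $-g_i$ be $B$-balanced. Let $0<s<1/(2B\kappa^2)$ and $s'=B\kappa s/2$. For $x\in\mathcal F$ and $y\in\mathcal F_x$, put*

$$x'=x+s(y-x),\qquad y'=y+s'(x-y).$$

*Then $\tau(x',y')\ge(1-2B\kappa^2s)\,\tau(x,y)$.*

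**Proof** Fix $i$ and omit it from the notation. Let $g_{\min}$ and $g_{\max}$ be the extreme values of $g$ on $\mathcal F$. Put $v=r(y)\ge0$ and $\Delta=r(x)-r(y)\ge0$.

The function $p=f-vg$ is $B$-balanced, with $p(y)=0$ and $p(x)=g(x)\Delta$. Writing $J=J_p(x,y;\frac12)$, we obtain

$$r(x')-v=\frac{(1-s)g(x)\Delta-J_p(x,y;s)}{g(x')}\ge\frac{(1-s)g(x)}{g(x')}\Delta-\frac{BsJ}{g_{\min}}.$$

Since $-g$ is $B$-balanced and $J_{-g}(x,y;\frac12)\le g_{\max}$,

$$g(x')-(1-s)g(x)=sg(y)+J_{-g}(x,y;s)\le(1+B)s\,g_{\max}.$$

Therefore

$$r(x')-v\ge\big(1-(1+B)\kappa s\big)\Delta-\frac{BsJ}{g_{\min}}.\tag{8}$$

As $s'\le\frac12$, concavity gives $J_p(y,x;s')\ge2s'J=B\kappa sJ$. Hence

$$r(y')-v=\frac{s'g(x)\Delta-J_p(y,x;s')}{g(y')}\le\frac{B\kappa^2s}{2}\Delta-\frac{BsJ}{g_{\min}}.\tag{9}$$

Subtract (9) from (8). The terms containing $J$ cancel, and $1+B\le\frac32B$. Thus $r(x')-r(y')\ge(1-2B\kappa^2s)\Delta$. Dividing by $\epsilon_i$ and minimizing over $i$ completes the proof. ■

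**Theorem 3.1** *Let $\mathcal F$ be bounded, let all $\epsilon_i$ be positive, and let all $f_i$ and $-g_i$ be $B$-balanced. Put*

$$\gamma=24\,nB\kappa^3\ln(4\kappa).$$

*Then $\operatorname{vol}E(a\epsilon)=V(a)$ for all $a>0$, and the function*

$$a\longmapsto a^{-\gamma}\operatorname{vol}E(a\epsilon)$$

*is nonincreasing on $(0,\infty)$. In particular,*

$$V(a)-V\big((1-\delta)a\big)\le\gamma\delta\,V(a)\qquad(a>0,\ 0<\delta<1).\tag{10}$$

**Proof** *Step 1: a measure on pairs.* Put $q=\frac52n\ln(4\kappa)$, so that $(3/2)^q\ge(4\kappa)^n$. For $x\in\mathcal F$ with $u(x)>0$, define

$$Z(x)=\int_{\mathcal F}\tau(x,y)_+^q\,dy>0,\qquad k(x,y)=\frac{\tau(x,y)_+^q}{Z(x)}.$$

Let $\pi$ be the measure with density $k$ on $\Omega=\{(x,y)\in\mathcal F^2:\tau(x,y)>0\}$. Its first marginal is Lebesgue measure on $\{u>0\}$. We claim that

$$\int_{\{y:\ \tau(x,y)\ge u(x)/2\}}k(x,y)\,dy\ge\frac12.\tag{11}$$

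Choose $y^*$ with $\tau(x,y^*)=u(x)$. For $y\in\mathcal F_x$, apply (3) to $z=y^*+(y-y^*)/(4\kappa)$ with $c=r_i(x)-u(x)\epsilon_i$. Here $c\ge r_i(y^*)\ge0$ and $r_i(y)-c\le u(x)\epsilon_i$. We obtain $\tau(x,z)\ge\frac34u(x)$.

These points $z$ fill a set of volume $(4\kappa)^{-n}\operatorname{vol}\mathcal F_x$. Consequently

$$\int_{\{\tau(x,\cdot)\ge u(x)/2\}}\tau_+^q\ \ge\ \frac{\big(\frac34u(x)\big)^q}{(4\kappa)^n}\operatorname{vol}\mathcal F_x\ \ge\ \big(\tfrac12u(x)\big)^q\operatorname{vol}\mathcal F_x\ \ge\int_{\{\tau(x,\cdot)<u(x)/2\}}\tau_+^q,$$

which proves (11).

*Step 2: contraction of pairs.* Let $s,s'$ and the map $\Phi(x,y)=(x',y')$ be as in Lemma 3.2. This map is linear, with determinant $(1-s-s')^n>0$, and the lemma shows that $\Phi(\Omega)\subset\Omega$.

For $(x,y)\in\Omega$, (4) gives $\tau(x,x')\ge0$. By (2) we then have $\tau(x',\cdot)\le\tau(x,\cdot)$, and so $Z(x')\le Z(x)$. Together with Lemma 3.2, this yields

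$$k(x,y)\le(1-2B\kappa^2s)^{-q}\,k(x',y').$$

A change of variables now gives, for every Borel set $A\subset\Omega$,

$$\pi\big(\Omega\cap\Phi^{-1}(A)\big)\le H_s\,\pi(A),\qquad H_s=(1-2B\kappa^2s)^{-q}(1-s-s')^{-n}.\tag{12}$$

*Step 3: two close tolerances.* Fix $a>0$ and put $a'=\big(1-\frac s{2\kappa}\big)a$. Take $A=\{(x,y)\in\Omega:u(x)\le a'\}$, so that $\pi(A)=V(a')-V(0)$. By (4), $\Phi^{-1}(A)$ contains both $A$ and the disjoint set

$$\{(x,y)\in\Omega:\ a'<u(x)\le a,\ \tau(x,y)\ge u(x)/2\}.$$

By (11), the latter set has measure at least $\frac12\big(V(a)-V(a')\big)$. Hence (12) implies

$$V(a)-V(a')\le2(H_s-1)\pi(A)\le2(H_s-1)V(a'),$$

and therefore $V(a)\le H_s^2\,V(a')$.

*Step 4: iteration.* Let $0<a<b$. For a large integer $j$, choose $s$ with $\big(1-\frac s{2\kappa}\big)^j=a/b$. Step 3, applied $j$ times, gives $V(b)\le H_s^{2j}V(a)$. As $j\to\infty$ we have $js\to2\kappa\ln(b/a)$. Thus $V(b)\le(b/a)^{\gamma_0}V(a)$, where

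$$\gamma_0=4\kappa\Big(2B\kappa^2q+n\big(1+\tfrac12B\kappa\big)\Big)\le20nB\kappa^3\ln(4\kappa)+4nB\kappa^2\le\gamma.$$

It follows that $V$ is continuous on $(0,\infty)$. Each set $\{u=a\}$ with $a>0$ is therefore null, and (1) gives $\operatorname{vol}E(a\epsilon)=V(a)$. Finally, (10) follows from $(1-\delta)^\gamma\ge1-\gamma\delta$. ■

The next theorem allows arbitrary convex numerators and concave denominators, but its constant depends on $m$. Its proof is in the spirit of the cap coverings of Bárány and Larman (1988).

**Theorem 3.2** *Let $\mathcal F$ be bounded and let all $\epsilon_i$ be positive. For $a>0$ put*

$$R=\max_i\frac{\max_{\mathcal F}r_i-\min_{\mathcal F}r_i}{\epsilon_i},\qquad\Lambda_a=2+\log_2\max\{1,R/a\}.$$

*Then $\{u=a\}$ is a null set, $\operatorname{vol}E(a\epsilon)=V(a)$, and for $0<\delta<1$,*

$$V(a)-V\big((1-\delta)a\big)\le(9m\kappa)^{m+3}\,\Lambda_a^{m-1}\,n\delta\,V(a).\tag{13}$$

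**Proof** It suffices to prove (13), since letting $\delta\to0$ gives the other assertions. Replacing $f_i$ by $f_i/\epsilon_i$, we may assume $\epsilon_i=1$. We may also assume $\delta\le\frac12$, as (13) is trivial otherwise.

Let $X=\{(1-\delta)a<u\le a\}$. For $x\in X$ put

$$A_i(x)=\max_{y\in\mathcal F_x}\big(r_i(x)-r_i(y)\big).$$

These functions are upper semicontinuous, and $a/2<u(x)\le A_i(x)\le R$. Let $w(x)$ be the average of $m$ maximizers, one for each $i$. By (3),

$$r_i(x)-r_i(w(x))\ge\frac{A_i(x)}{m\kappa}\qquad\text{for all }i.\tag{14}$$

In particular, $\min_iA_i(x)\le m\kappa a$.

Let $\ell_i(x)$ be the least of the numbers $a,2a,4a,\dots$ that is at least $A_i(x)$. Then $\ell_i/2<A_i\le\ell_i$. Each $\ell_i$ takes at most $\Lambda_a$ values, and $\min_i\ell_i$ takes at most $2+\log_2(m\kappa)\le2m\kappa$ values. Hence at most $2m^2\kappa\Lambda_a^{m-1}$ vectors $\ell$ occur.

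Put $c=1/(4m\kappa)$, and let $z_i(x)$ be $r_i(x)$ rounded up to a multiple of $c\ell_i(x)$. The values of $(\ell,z)$ partition $X$ into finitely many Borel sets $X_{\ell,z}$.

Fix a nonempty class, choose $x_0$ in it, and put $w=w(x_0)$. By (14), every $x$ in the class satisfies

$$r_i(x)-r_i(w)\ge2c\ell_i-c\ell_i\ge ca\qquad\text{for all }i.$$

By (4), this has two consequences. First, the segment $[w,x]$ lies in $\mathcal F_x$, and hence in

$$Y_{\ell,z}=\{y\in\mathcal F:\ u(y)\le a,\ \ z_i-2\ell_i\le r_i(y)\le z_i\text{ for all }i\}.$$

Second, if $s\in[0,1]$ and $x+s(w-x)$ also belongs to $X$, then $sca/\kappa<\delta a$, that is, $s<4m\kappa^2\delta$.

Consider a ray from $w$ that meets the class. Let $\varrho$ be the supremum of the distances from $w$ of the points of the class on this ray. All these distances lie in $[(1-4m\kappa^2\delta)_+\varrho,\varrho]$, whereas all points of the ray at distance less than $\varrho$ belong to $Y_{\ell,z}$. Integration in polar coordinates gives

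$$\operatorname{vol}X_{\ell,z}\le4m\kappa^2n\delta\operatorname{vol}Y_{\ell,z}.$$

For fixed $\ell$, a point belongs to at most $(2/c+1)^m\le(9m\kappa)^m$ of the sets $Y_{\ell,z}$. Summing over $z$ and $\ell$, we obtain

$$\operatorname{vol}X\le8(m\kappa)^3(9m\kappa)^m\Lambda_a^{m-1}n\delta\,V(a),$$

which proves (13). ■

The following example shows that the linear dependence on $n$ and $\delta$ in (10) and (13) is optimal, and that $\kappa$ cannot be omitted.

**Example 3.2** *Let $\mathcal F=\{x\ge0:\sum_jx_j\le1\}$, $m=1$, $\epsilon=1$, $f(x)=\kappa\sum_jx_j$ and $g(x)=1+(\kappa-1)\sum_jx_j$. Then*

$$V(a)=\frac1{n!}\Big(\frac a{\kappa-(\kappa-1)a}\Big)^n\qquad(0<a\le1).$$

*Hence $V(1)-V(1-\delta)=\big(n\kappa\delta+o(\delta)\big)V(1)$.*

Theorem 3.1 restricts the form of the objectives, and Theorem 3.2 pays for their number and range. We now show that no bound in terms of $n$ and $\kappa$ alone is possible. The construction uses the tree of Perron (1928), written with binary digits as in Keich (1999).

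**Example 3.3** *For every $\delta\in(0,\frac12)$ there is a problem $(P)$ on a box in $\mathbb R^3$, with $g_i\equiv1$ and $\epsilon_i=1$, such that*

$$V(1)-V(1-\delta)\ge\tfrac15V(1).$$

*Construction.* Let $\mathcal F=[-2,2]\times[0,1]^2$, and let $N$ and then $M$ be large. Put $w=\delta2^{-N}/16$ and $b_l=1-(1-\delta)l/N$ for $0\le l\le N$. For $e\in\{0,1\}^N$, define

$$\psi_e(x_2)=\sum_{l=1}^Ne_l2^{-l}(b_l-x_2),\qquad d_e(x)=\big(|x_1-\psi_e(x_2)|-w\big)_+,$$

$$\omega(x)=x_2+\frac\delta8(1+x_3),\qquad f_e(x)=\omega(x)\Big(\exp\frac{Md_e(x)}{\omega(x)}-1\Big)+2-x_2.$$

The function $(d,\omega)\mapsto\omega(\exp(Md/\omega)-1)$ is convex for $\omega>0$ and increasing in $d$. Thus the $2^N$ objectives $f_e$ are convex and Lipschitz on $\mathcal F$, and they extend to finite convex functions on $\mathbb R^3$. They satisfy $f_e\ge1$ on $\mathcal F$. Let $S_e=\{x\in\mathcal F:d_e(x)=0\}$ and $S=\bigcup_eS_e$.

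*The set $S$ is small.* Its part with $x_2\le\delta$ has volume at most $2^N\cdot2w\delta=\delta^2/8$.

Now let $x_2\in[b_{l+1},b_l]$. The digits after the $l$-th contribute at most $\sum_{j>l}2^{-j}(j-l)/N=2^{1-l}/N$, in absolute value, to $\psi_e(x_2)$. The section of $S$ in the $x_1$-direction therefore has length at most $4/N+2^{l+1}w$. Integrating, we find that the part of $S$ with $x_2\ge\delta$ has volume at most $5/N$. Fix $N$ so large that $\operatorname{vol}S<5\delta^2/32$.

If $x\notin S$ and $x_3<1$, raising $x_3$ to $1$ increases $\omega$ and preserves every $d_e(x)>0$. Hence $u(x)\to\infty$ as $M\to\infty$. By dominated convergence,

$$V(1)\le5\delta^2/32\qquad\text{for all large }M.\tag{15}$$

*A fixed proportion of $S$ has $u$ close to $1$.* Let $e\ne e'$. With the appropriate choice of sign,

$$\pm(\psi_e-\psi_{e'})(x_2)=D-Px_2,\qquad P\ge2^{-N},\quad D\ge\delta P.$$

Indeed, suppose that $e$ is the lexicographically larger sequence. Then all the partial sums $P_l=\sum_{j\le l}(e_j-e'_j)2^{-j}$ are nonnegative, $P=P_N\ge2^{-N}$, and

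$$D=\sum_{l<N}P_l(b_l-b_{l+1})+P_N\delta.$$

Take $x\in S_e$ with $x_2\le\delta/4$, and put $y=(\psi_e(1),1,x_3)\in\mathcal F$. Then $\omega(x)\le\delta/2$ and $\omega(y)\ge1$. Since $w\le D/16$,

$$\frac{d_{e'}(x)}{\omega(x)}\ge\frac{\frac34D-2w}{\delta/2}\ge\frac{5D}{4\delta},\qquad\frac{d_{e'}(y)}{\omega(y)}\le|D-P|\le\frac D\delta.\tag{16}$$

We have $\delta/8\le\omega\le2$ on $\mathcal F$. So, for large $M$, (16) gives $f_{e'}(x)-f_{e'}(y)\ge1$, uniformly in $e\ne e'$ and $x$. Moreover,

$$f_e(x)-f_e(y)=1-x_2=f_e(x)-\min_{\mathcal F}f_e.$$

Thus $u(x)=1-x_2\in(1-\delta,1]$.

By (16), the sets $S_e\cap\{x_2\le\delta/4\}$ are pairwise disjoint. Their total volume is $\delta^2/32$. Comparison with (15) proves the assertion.

We return to the optimality conditions.

**Corollary 3.1** *Let $\mathcal F$ be bounded and let all $\epsilon_i$ be positive. No qualification condition is assumed.*

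*i) For almost every $\bar x\in\mathcal F$ with $\nu\ge0$, the following are equivalent: $\bar x$ is $\epsilon$-efficient; $\bar x$ is certified with margin $0$; $\bar x$ is certified with some positive margin.*

*ii) For $0<\delta<1$, the $\epsilon$-efficient points with $\nu\ge0$ that are not certified with margin $\delta$ lie in a set of volume at most*

$$\Gamma\kappa\delta\operatorname{vol}E(\epsilon),\qquad\Gamma=(9m\kappa)^{m+3}\Lambda_1^{m-1}n.$$

*If all $f_i$ and $-g_i$ are $B$-balanced, one may take $\Gamma=24nB\kappa^3\ln(4\kappa)$ instead.*

**Proof** By (1) and Proposition 3.1, the three properties in *i)* all hold when $u(\bar x)<1$ and all fail when $u(\bar x)>1$. The set $\{u=1\}$ is null by Theorem 3.2.

The points in *ii)* satisfy $1-\kappa\delta\le u\le1$. If $\kappa\delta<1$, apply (13) or (10) with $a=1$. Otherwise the bound is trivial. ■

**Remark 3.1** *In Example 3.3 we have $\nu\ge0$ at every feasible point. By Proposition 3.1, at least one fifth of the $\epsilon$-efficient set, by volume, is not certified with margin $\delta$. For convex quadratic objectives with $g_i\equiv1$, in contrast, Corollary 3.1 bounds the proportion of uncertified points with $\nu\ge0$ by $134\,n\delta$, for any number of objectives.*

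**Remark 3.2** *We do not claim that the dependence on $B$ and $\kappa$ in Theorem 3.1 is optimal. We also do not know whether the factor $\Lambda_a^{m-1}$ can be removed from Theorem 3.2 for fixed $m$.*

## 4. Application

We conclude by showing that the approximate efficient set of a cone-constrained problem is stable, in relative volume, under errors in the data.

Let $Y$ be a real locally convex Hausdorff space, and let $K\subset Y$ be a closed convex cone with dual cone $K^*$. Let $h:\mathbb R^n\to Y$ be $K$-convex, so that $\langle\lambda,h(\cdot)\rangle$ is convex for every $\lambda\in K^*$. With $C$, $f_i$ and $g_i$ as before, consider

$$(Q)\qquad\inf_{x\in C,\ h(x)\in-K}\ \big(r_1(x),\dots,r_m(x)\big).$$

This is problem $(P)$ with $T=K^*$ and $h_\lambda=\langle\lambda,h(\cdot)\rangle$. When its feasible set is bounded, the results of Section 3 therefore apply, even if $K$ has empty interior.

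In computation, a candidate is usually compared with an archive of feasible points, using inexact objective values. Let $\delta>0$. Suppose that the archive $\mathcal A\subset\mathcal F$ and the functions $\tilde r_i:\mathcal F\to\mathbb R$ satisfy

$$\forall y\in\mathcal F\ \ \exists z\in\mathcal A:\quad r_i(z)\le r_i(y)+\delta\epsilon_i\quad\text{for all }i,\tag{17}$$

$$|\tilde r_i-r_i|\le\delta\epsilon_i\quad\text{on }\mathcal F,\quad\text{for all }i.\tag{18}$$

No convexity or continuity of $\tilde r_i$ is required. Let $\tilde E$ be the set of those $x\in\mathcal F$ for which no $z\in\mathcal A$ satisfies $\tilde r_i(z)\le\tilde r_i(x)-\epsilon_i$ for all $i$.

**Theorem 4.1** *Suppose that the feasible set of $(Q)$ is bounded, that all $\epsilon_i$ are positive, and that all $f_i$ and $-g_i$ are $B$-balanced. Let $\gamma=24nB\kappa^3\ln(4\kappa)$. If (17) and (18) hold with $\delta\le1/(3\gamma)$, then the symmetric difference of $\tilde E$ and $E(\epsilon)$ lies in a set of volume at most*

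$$8\gamma\delta\operatorname{vol}E(\epsilon).$$

**Proof** If $u(x)<1-2\delta$, then $x\in E(\epsilon)$ by (1), and $x\in\tilde E$ by (18).

If $u(x)>1+3\delta$, then $x\notin E(\epsilon)$. Apply (17) to a maximizer of $\tau(x,\cdot)$. This gives $z\in\mathcal A$ with $\tau(x,z)>1+2\delta$, and (18) shows that $x\notin\tilde E$.

The symmetric difference is thus contained in $\{1-2\delta\le u\le1+3\delta\}$. By Theorem 3.1, this set has volume at most

$$\big((1+3\delta)^\gamma-(1-2\delta)^\gamma\big)V(1).$$

Since $3\gamma\delta\le1$, we have $(1+3\delta)^\gamma\le1+6\gamma\delta$. Also $(1-2\delta)^\gamma\ge1-2\gamma\delta$, and the result follows. ■

**Remark 4.1** *In statistical classification, a bound on the measure of the points near a decision threshold is usually imposed as a margin assumption (Mammen and Tsybakov, 1999). Theorem 3.1 shows that, for $\epsilon$-efficiency with balanced data on a bounded feasible set, such a bound holds at every positive tolerance.*

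## References

Ararat, Ç., Ulus, F. and Umer, M. (2024) Convergence analysis of a norm minimization-based convex vector optimization algorithm. *SIAM J. Optim.*, **34**; arXiv:2302.08723.

Attouch, H. and Wets, R. J.-B. (1993) Quantitative stability of variational systems: III. ε-approximate solutions. *Math. Program.*, **61**: 197–214.

Bárány, I. and Larman, D. G. (1988) Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **35**: 274–291.

Bauschke, H. H., Bolte, J. and Teboulle, M. (2017) A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.*, **42**: 330–348.

Borwein, P. and Erdélyi, T. (1995) *Polynomials and Polynomial Inequalities.* Springer, New York.

Carbery, A. and Wright, J. (2001) Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, **8**: 233–248.

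Duffin, R. J. (1978) Clark's theorem on linear programs holds for convex programs. *Proc. Natl. Acad. Sci. USA*, **75**: 1624–1626.

Gutiérrez, C., Jiménez, B. and Novo, V. (2006) ε-Pareto optimality conditions for convex multiobjective programming via max function. *Numer. Funct. Anal. Optim.*, **27**: 57–70.

Hamada, N., Hayano, K., Ichiki, S., Kabata, Y. and Teramoto, H. (2020) Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.*, **30**; arXiv:1904.03615.

Han, Y. (2026) Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781.

Hiriart-Urruty, J.-B. and Lemaréchal, C. (1993) *Convex Analysis and Minimization Algorithms II.* Springer, Berlin.

Keich, U. (1999) On $L^p$ bounds for Kakeya maximal functions and the Minkowski dimension in $\mathbb R^2$. *Bull. London Math. Soc.*, **31**: 213–221.

Kim, M. H., Kim, G. S. and Lee, G. M. (2011) On ε-optimality conditions for multiobjective fractional optimization problems. *Fixed Point Theory Appl.*, **2011**.

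Kneser, M. (1951) Über den Rand von Parallelkörpern. *Math. Nachr.*, **5**: 241–251.

Kovalev, L. V. and Maldonado, D. (2005) Mappings with convex potentials and the quasiconformal Jacobian problem. *Illinois J. Math.*, **49**: 1039–1060.

Kutateladze, S. S. (1979) Convex ε-programming. *Sov. Math. Dokl.*, **20**: 391–393.

Loridan, P. (1984) ε-solutions in vector minimization problems. *J. Optim. Theory Appl.*, **43**: 265–276.

Mammen, E. and Tsybakov, A. B. (1999) Smooth discrimination analysis. *Ann. Statist.*, **27**: 1808–1829.

Moustaid, M. B. and Dali, I. (2024) Approximate optimality conditions for approximate efficiency in semi-infinite multiobjective fractional programming problem. *Control and Cybernetics*, **53**(3): 429–455.

Perron, O. (1928) Über einen Satz von Besicovitsch. *Math. Z.*, **28**: 383–386.

Rockafellar, R. T. (1970) *Convex Analysis.* Princeton University Press, Princeton.

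Stachó, L. L. (1976) On the volume function of parallel sets. *Acta Sci. Math. (Szeged)*, **38**: 365–374.

Tanabe, H., Fukuda, E. H. and Yamashita, N. (2024) New merit functions for multiobjective optimization and their properties. *Optimization*, **73**: 3821–3858.
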